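# Sharp tolerances for norm-convergent orbits of the inexact projection algorithms for the split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The inexact CQ algorithm accepts as its next iterate any point of a ball whose radius is $\epsilon_n$ times the current residual. We ask when this freedom can turn weak convergence into norm convergence. Let $\epsilon_n\to0$ and $S_N=\sum_{n<N}\epsilon_n$. For the unrelaxed algorithm, we prove that every consistent problem has a norm-convergent orbit from every starting point if and only if $\liminf_N\sqrt N\sup_{M\ge N}S_M/M>0$. If the tolerances are also nonincreasing, it suffices to choose the point of least norm in each ball. This rule works for half-space relaxations too, provided that each constraint function takes a negative value or is a distance function. When the condition fails, as it does for all square summable tolerances, there is a problem on which every orbit from a ball of starting points converges only weakly. For the variable-step relaxed algorithm, nonincreasing tolerances always allow norm convergence if and only if they are bounded away from zero.

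**Keywords** Split feasibility problem · Inexact projection methods · CQ method · Norm convergence · Relative error

## 1 Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be closed convex sets. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of

$$\Gamma=\{x\in C: Ax\in Q\}. \tag{1}$$

We assume throughout that $\Gamma\ne\emptyset$, and we write $L=\|A\|^2$.

Byrne's CQ algorithm [2] and Yang's relaxed CQ algorithm [3] both move from $x_n$ to

$$z_n=P_{C_n}\big(x_n-\gamma A^*(I-P_{Q_n})Ax_n\big),\qquad 0<\gamma<2/L. \tag{2}$$

In the first, $C_n=C$ and $Q_n=Q$. In the second, these sets are half-spaces containing $C$ and $Q$. Qu and Xiu [4] gave a variable-step version. Wang et al. [5] made the step inexact by requiring only

$$\|x_{n+1}-z_n\|\le\epsilon_nr_n,\qquad r_n=\|(I-P_{Q_n})Ax_n\|. \tag{3}$$

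We call any sequence satisfying (3) an *orbit*. Dong et al. [6] pointed out a gap in the analysis of [5]. They then selected a particular point of the ball $B(z_n,\epsilon_nr_n)$ and proved weak convergence of the resulting orbit for square summable tolerances.

Their approach suggests a question. *Can a better selection from the same balls converge in norm, and how large must the balls be for this?*

For $\epsilon_n=0$ norm convergence can fail, as Xu [7] deduced from Hundal's example [8]; see [9,10] for further examples of this kind. The standard remedies add an anchor term with prescribed weights [11,12] or extra projections [13]. Their corrections are not constrained by the residual as in (3). The closest work we know is that of He et al. [14], whose adaptive Halpern iteration for a nonexpansive mapping converges in norm whether or not its weights are summable. We borrow that division into two cases. Their correction, however, is always at least half as long as the uncorrected step, whereas (3) limits it to a prescribed, vanishing fraction of the residual. Using admissible errors on purpose is also the idea of superiorization [15], where the errors are summable.

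In this paper we answer the question. For tolerances $\epsilon_n\ge0$ tending to zero, put $S_N=\sum_{n=0}^{N-1}\epsilon_n$. We show that the unrelaxed algorithm has a norm-convergent orbit, for every problem and every starting point, exactly when

$$\liminf_{N\to\infty}\ \sqrt N\,\sup_{M\ge N}\frac{S_M}{M}>0. \tag{4}$$

If (4) fails, we construct a problem on which no admissible choice of errors restores norm convergence. If (4) holds and $\{\epsilon_n\}$ is nonincreasing, then the point of least norm in the ball,

$$x_{n+1}=\Big(1-\frac{\epsilon_nr_n}{\|z_n\|}\Big)_+z_n\qquad(x_{n+1}=0\text{ if }z_n=0), \tag{5}$$

always gives a norm-convergent orbit. The same is true of the relaxed algorithm under a separate regularity condition on each constraint function, and this condition cannot be omitted.

*Remark 1.1* For nonincreasing tolerances, $S_M/M$ is nonincreasing, so (4) says that $\inf_{N\ge1} S_N/\sqrt N>0$. Thus $\epsilon_n=(n+1)^{-t}$, $t>0$, satisfies (4) exactly when $t\le1/2$. Every square summable sequence has $S_N=o(\sqrt N)$ and violates (4).

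Without monotonicity the supremum in (4) matters. Let $N_0=1$ and $N_{i+1}\ge2N_i$. Put $\epsilon_n=N_i^{-1/2}$ for $N_{i+1}\le n<2N_{i+1}$, and $\epsilon_n=0$ elsewhere. Then (4) holds, although $\liminf S_N/\sqrt N=0$ if $N_i$ grows fast enough.

Section 2 collects the assumptions and two lemmas. Section 3 proves norm convergence and rates for (5). Section 4 shows that (4) is necessary and sufficient. Section 5 treats the variable-step algorithm, whose threshold is different.

## 2 Preliminaries

We write $d(x,\Omega)$ for the distance from $x$ to $\Omega$, and $B(z,t)$ for the closed ball. For a nonempty closed convex set $\Omega$ and $z\in\Omega$,

$$\langle x-P_\Omega x,z-P_\Omega x\rangle\le0,\qquad \|P_\Omega x-z\|^2\le\|x-z\|^2-\|x-P_\Omega x\|^2. \tag{6}$$

See [16] for these and other standard facts of convex analysis.

In the *unrelaxed* version, $C_n=C$ and $Q_n=Q$. In the *relaxed* version, $C=\{c\le0\}$ and $Q=\{q\le0\}$, where $c$ and $q$ are real-valued convex functions that are bounded on bounded sets, and

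$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\},$$

with $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$. Such functions are weakly lower semicontinuous, and their subgradients are bounded on bounded sets.

**Definition 2.1** The relaxed version is *regular* if each of $c$ and $q$ either takes a negative value or is the distance function of its set. The unrelaxed version is always called regular.

Regularity places no restriction on the relative position of $A(C)$ and $Q$. Put

$$g(x)=d(x,C)+d(Ax,Q),\qquad R_n=d(x_n,C_n)+r_n.$$

Since $C\subset C_n$ and $Q\subset Q_n$, we have $r_n\le R_n\le g(x_n)$.

**Lemma 2.1** *Let $\{x_n\}$ be bounded.*

(i) *If $R_{n_j}\to0$ and $x_{n_j}\rightharpoonup x$, then $x\in\Gamma$.*

(ii) *In the regular case there is $\kappa\ge1$ such that, for all $n$,*

$$d(x_n,C)\le\kappa\,d(x_n,C_n),\qquad d(Ax_n,Q)\le\kappa r_n. \tag{7}$$

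*Proof* In the unrelaxed version, (7) is trivial and (i) follows from the weak lower semicontinuity of $g$. In the relaxed version,

$$c(x_n)\le\|\xi_n\|\,d(x_n,C_n),\qquad q(Ax_n)\le\|\eta_n\|r_n.$$

This gives (i), and it gives (ii) for distance functions. If $c(\bar x)<0<c(x_n)$, convexity on the segment $[x_n,\bar x]$ yields $d(x_n,C)\le\|x_n-\bar x\|\,c(x_n)/|c(\bar x)|$. The same argument applies to $q$. □

**Lemma 2.2** *Let $\{x_n\}$ and $\{z_n\}$ be sequences such that, for some $a>0$,*

$$\|z_n-p\|^2\le\|x_n-p\|^2-a\big(R_n^2+\|z_n-x_n\|^2\big),\qquad p\in\Gamma,\ n\ge0. \tag{8}$$

(i) *If $\sum\|x_{n+1}-z_n\|<\infty$, then $\lim\|x_n-p\|$ exists for every $p\in\Gamma$, and $\{x_n\}$ converges weakly to a point of $\Gamma$.*

(ii) *If $x_{n+1}=P_{B(z_n,t_n)}u$, where $u\in\mathcal H_1$ and $t_n\ge0$, then $\{x_n\}$ is bounded. If also $t_n\to0$ and $\sum t_n=\infty$, then $x_n\to P_\Gamma u$ in norm.*

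*Proof* (i) The limit exists because $\|x_{n+1}-p\|\le\|x_n-p\|+\|x_{n+1}-z_n\|$. The sequence $\|z_n-p\|$ has the same limit, so $R_n\to0$ by (8). Now apply Lemma 2.1(i) and Opial's lemma [6, Lemma 2.5].

(ii) Let $p=P_\Gamma u$ and $D>\max\{\|x_0-p\|,\|u-p\|\}$. Since $x_{n+1}\in[z_n,u]$, induction gives $\|x_n-p\|\le D$.

Suppose that $t_n\to0$ and $\sum t_n=\infty$. Fix $\delta>0$ and put $\delta'=\delta^2/(2D)$. We claim that, for all large $n$,

$$\|x_{n+1}-p\|\ge\delta\quad\Longrightarrow\quad\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\delta't_n. \tag{9}$$

Assume that (9) fails on an infinite set $J$. We always have

$$\|x_{n+1}-p\|^2\le\|z_n-p\|^2+2\langle x_{n+1}-z_n,x_{n+1}-p\rangle. \tag{10}$$

With (8), this gives $a(R_n^2+\|z_n-x_n\|^2)\le(\delta'+2D)t_n$ for $n\in J$. Hence $R_n\to0$ and $x_{n+1}-x_n\to0$ along $J$. By Lemma 2.1(i) and (6), $\limsup_{n\in J}\langle u-p,x_{n+1}-p\rangle\le0$. Therefore, for large $n\in J$,

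$$\langle u-x_{n+1},x_{n+1}-p\rangle\le-\delta^2/2.$$

In particular $x_{n+1}\ne u$, so $x_{n+1}-z_n=t_n(u-x_{n+1})/\|u-x_{n+1}\|$. As $\|u-x_{n+1}\|\le2D$, the last term of (10) is at most $-\delta't_n$. This contradicts $n\in J$.

By (9) and $\sum t_n=\infty$, the inequality $\|x_n-p\|<\delta$ holds for arbitrarily large $n$. By (9) again, it then holds for all large $n$. □

## 3 A norm-convergent inexact relaxed projection algorithm

In this section we study rule (5), with an arbitrary anchor in place of the origin.

**Algorithm 3.1** *Choose $x_0,u\in\mathcal H_1$ and $\gamma\in(0,2/L)$. Given $x_n$, compute $z_n$ by (2) and set*

$$x_{n+1}=P_{B(z_n,\epsilon_nr_n)}u.$$

We need to compare the iterates with points that are only nearly feasible.

**Lemma 3.1** *There are $a,b>0$, depending only on $\gamma$ and $L$, such that the point (2) satisfies*

$$\|z_n-z\|^2\le\|x_n-z\|^2-a\big(R_n^2+\|z_n-x_n\|^2\big)+b\,d(Az,Q)^2,\qquad z\in C. \tag{11}$$

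*In particular, (8) holds.*

*Proof* Put $v_n=(I-P_{Q_n})Ax_n$ and $h=\|x_n-\gamma A^*v_n-z_n\|$. Since $P_QAz\in Q_n$, (6) gives $\langle v_n,Ax_n-Az\rangle\ge r_n^2-r_nd(Az,Q)$. Applying (6) to $C_n$, we obtain

$$\|z_n-z\|^2\le\|x_n-z\|^2-\gamma(2-\gamma L)r_n^2+2\gamma r_nd(Az,Q)-h^2.$$

By Young's inequality, the mixed term is at most $\frac12\gamma(2-\gamma L)r_n^2+b\,d(Az,Q)^2$ for a suitable $b$. Finally, $d(x_n,C_n)\le\|z_n-x_n\|\le h+\gamma\|A\|r_n$. □

**Theorem 3.1** *Assume regularity. Let $\{\epsilon_n\}$ be nonincreasing, tend to zero and satisfy (4). Then the sequence generated by Algorithm 3.1 converges in norm to a point of $\Gamma$.*

*Proof* The sequence is bounded by Lemma 2.2(ii), so $t_n:=\epsilon_nr_n\to0$. If $\sum t_n=\infty$, the same lemma completes the proof. Assume that $\sum t_n<\infty$.

We first show that

$$\sum_n\epsilon_ng(x_n)<\infty. \tag{12}$$

By (7), $\sum\epsilon_nd(Ax_n,Q)<\infty$. By (6) and (7), $d(P_{C_n}x_n,C)\le\lambda\,d(x_n,C)$ with $\lambda=(1-\kappa^{-2})^{1/2}<1$. Also $\|x_{n+1}-P_{C_n}x_n\|\le(\gamma\|A\|+\epsilon_0)r_n$. Thus

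$$\epsilon_{n+1}d(x_{n+1},C)\le\lambda\epsilon_nd(x_n,C)+(\gamma\|A\|+\epsilon_0)t_n,$$

and summation proves (12).

Next we bound the displacement of the orbit. Fix $i$ and take $z=P_Cx_i$ in (11). Induction on $j\ge i$ gives

$$\|x_j-z\|\le\big(\|x_i-z\|^2+b(j-i)\,d(Az,Q)^2\big)^{1/2}+\sum_{n=i}^{j-1}t_n.$$

Here $\|x_i-z\|\le g(x_i)$ and $d(Az,Q)\le(1+\|A\|)g(x_i)$. So there is a constant $\Lambda$ with

$$\|x_j-x_i\|\le\Lambda\sqrt{j-i}\;g(x_i)+\sum_{n=i}^{j-1}t_n,\qquad i\le j. \tag{13}$$

Let $i_k$ be the smallest index minimizing $g(x_i)$ over $0\le i<2^k$, and let $m_k=g(x_{i_k})$. Then $\{i_k\}$ is nondecreasing and $\{m_k\}$ is nonincreasing. By Remark 1.1, $S_N\ge\chi\sqrt N$ for some $\chi>0$, so (12) forces $m_k\to0$. Since $g(x_n)\ge\sum_{k:2^k>n}(m_k-m_{k+1})$, we get

$$\sum_k2^{k/2}m_k\le4\sum_k2^{k/2}(m_k-m_{k+1})\le\frac4\chi\sum_kS_{2^k}(m_k-m_{k+1})\le\frac4\chi\sum_n\epsilon_ng(x_n)<\infty.$$

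Now (13) gives $\sum_k\|x_{i_{k+1}}-x_{i_k}\|<\infty$. Hence $x_{i_k}$ converges in norm to a point $x^*$, and $g(x^*)=0$.

If $i_k\to\infty$, then $x_n\to x^*$, because $\lim\|x_n-x^*\|$ exists by Lemma 2.2(i). Otherwise some iterate equals $x^*\in\Gamma$, and the orbit is constant from there on. □

Under an error bound, tolerances of order $n^{-1/2}$ retain the orders of convergence known for unperturbed projection methods (compare [17]).

**Theorem 3.2** *Assume regularity, and let $\{x_n\}$ be generated by Algorithm 3.1 with $\epsilon_n=O(n^{-1/2})$. Suppose that $d(x_n,\Gamma)\le\tau g(x_n)^\sigma$ for all $n$, where $\tau>0$ and $0<\sigma\le1$. Then $\{x_n\}$ converges to some $x^*\in\Gamma$. The convergence is R-linear if $\sigma=1$, and $\|x_n-x^*\|=O(n^{-\sigma/(2-2\sigma)})$ if $\sigma<1$.*

*Proof* Write $d_n=d(x_n,\Gamma)$ and $g_n=g(x_n)$. By (7) and (8), $d_{n+1}\le(d_n^2-a\kappa^{-2}g_n^2)^{1/2}+\epsilon_ng_n$. Squaring and using Young's inequality, we find $a_1,\Lambda>0$ such that, for large $n$,

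$$d_{n+1}^2\le(1+\Lambda/n)d_n^2-a_1g_n^2. \tag{14}$$

Comparison with $P_\Gamma x_n$ also gives

$$\|x_m-x_n\|\le2d_n+\sum_{i\ge n}\epsilon_ig_i,\qquad m\ge n. \tag{15}$$

If $\sigma=1$, then $d_n$ decays geometrically by (14), and so does $g_n\le(1+\|A\|)d_n$. The assertion follows from (15).

If $\sigma<1$, put $\beta=\sigma/(1-\sigma)$ and $V_n=n^\beta d_n^2$. For some $a_2>0$, (14) yields

$$V_{n+1}\le V_n\exp\big((\beta+\Lambda-a_2V_n^{1/\beta})/n\big).$$

Thus $V_n$ decreases whenever it exceeds a fixed level, and it grows by at most a fixed factor in one step. So it is bounded. Summing (14) gives $\sum_{i=n}^{2n}g_i^2=O(n^{-\beta})$. The Cauchy–Schwarz inequality on dyadic blocks then gives $\sum_{i\ge n}\epsilon_ig_i=O(n^{-\beta/2})$, and (15) applies again. □

## 4 A necessary and sufficient condition on the tolerances

In this section the tolerances need not be monotone. We begin with sufficiency for the unrelaxed version. Put

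$$T=P_C\big(I-\gamma A^*(I-P_Q)A\big),\qquad r(x)=d(Ax,Q),\qquad s(x)=\|x-Tx\|.$$

The next lemma shows that once the step is short relative to the residual, it stays so.

**Lemma 4.1** *Let $x\in C$, $\Lambda_0=2\gamma/(2-\gamma L)$ and $\theta_*=(2-\gamma L)/(2\|A\|)$.*

(i) *We have $r(Tx)\le r(x)$ and $s(x)^2\le\Lambda_0r(x)\big(r(x)-r(Tx)\big)$.*

(ii) *If $0<\theta\le\theta_*$ and $s(x)\le\theta r(x)$, then $r(Tx)\ge(1-\theta\|A\|)r(x)$ and $s(Tx)\le\theta r(Tx)$.*

*Proof* The function $r^2/2$ has the $L$-Lipschitz gradient $A^*(I-P_Q)A$. The descent lemma and (6) give $(2/\gamma-L)s(x)^2\le r(x)^2-r(Tx)^2$, which proves (i).

In (ii) we may assume $\rho:=r(x)>0$. Put $x'=Tx$, $x''=Tx'$ and $\rho'=r(x')$. Since $r$ is $\|A\|$-Lipschitz, $\rho'\ge(1-\theta\|A\|)\rho\ge\gamma L\rho/2$. Hence $\rho+\rho'\ge\gamma L\rho$. Define

$$v=\frac{(I-P_Q)Ax}{\rho},\quad v'=\frac{(I-P_Q)Ax'}{\rho'},\quad h=\frac{x-x'}{\gamma\rho},\quad h'=\frac{x'-x''}{\gamma\rho'},\quad w=A^*(v-v').$$

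The vectors $h-A^*v$ and $h'-A^*v'$ are normal to $C$ at $x'$ and $x''$. Monotonicity of the normal cone gives $\langle h-h'-w,h'\rangle\ge0$, so $\|h'\|\le\|h-w\|$.

The unit vectors $v$ and $v'$ are normal to $Q$ at $Ax-\rho v$ and $Ax'-\rho'v'$. Therefore

$$\gamma\rho\langle w,h\rangle\ge\langle v-v',\rho v-\rho'v'\rangle=\frac{\rho+\rho'}2\|v-v'\|^2\ge\frac{\gamma\rho}2\|w\|^2.$$

It follows that $\|h-w\|\le\|h\|$. Thus $s(x')/\rho'\le s(x)/\rho\le\theta$. □

**Theorem 4.1** *Let $\epsilon_n\to0$ and let (4) hold. In the unrelaxed version, for every $\gamma\in(0,2/L)$ and every $x_0$, some orbit converges in norm to a point of $\Gamma$.*

*Proof* Condition (4) is preserved when the first tolerance is deleted or all tolerances are multiplied by a positive constant. We may therefore assume that $x_0\in C$ and $\epsilon_n\le\theta_*$. In particular $\epsilon_n\|A\|<1$. Fix $p\in\Gamma$. The orbit will use its tolerance to undo short steps, possibly much later, and will spend what remains on moving towards $p$.

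*Step 1: blocks of indices.* By (4), $S_N\to\infty$. Let $N_0=0$, and let $N_{i+1}>N_i$ maximize $(S_M-S_{N_i})/(M-N_i)$ over $M>N_i$. The maximum $\bar\epsilon_i$ exists and is positive, because these averages tend to zero and are not all zero. Maximality gives

$$S_{N_{i+1}}-S_m\ge\bar\epsilon_i(N_{i+1}-m),\qquad N_i\le m<N_{i+1}, \tag{16}$$

and also $S_M\le S_{N_i}+\bar\epsilon_iM$ for all $M$. By (4), there is then $\chi>0$ such that $\chi\le S_{N_i}/\sqrt N+\bar\epsilon_i\sqrt N$ for all $i$ and all $N\ge1$. Taking $N=\lfloor(2S_{N_i}/\chi)^2\rfloor+1$, we obtain

$$\frac1{\bar\epsilon_i}\le\frac2\chi\Big(1+\frac{2S_{N_i}}\chi\Big). \tag{17}$$

For $N_i\le n<N_{i+1}$, put $\theta_n=\bar\epsilon_i/8$ and $l_n=\lfloor\epsilon_n/(2\theta_n)\rfloor$. Note that $\theta_n\le\theta_*$.

*Step 2: construction.* Start with $w_0=x_0$ and $k_0=0$. Given $w_n\in C$ and an integer $k_n\ge0$, distinguish two cases.

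(a) If $s(w_n)>\theta_nr(w_n)$, put $y_n=Tw_n$, $k_{n+1}=0$ and $t_n=\theta_nl_n$.

(b) Otherwise put $y_n=w_n$, $k_{n+1}=(k_n+1-l_n)_+$ and $t_n=\theta_n(l_n-k_n-1)_+$.

In both cases set

$$w_{n+1}=P_{B(y_n,\,t_nr(w_n))}\,p\in[y_n,p]\subset C,\qquad x_{n+1}=T^{k_{n+1}}w_{n+1}.$$

We claim that $k_{N_i}=0$ for every $i$, and that $k_n=0$ whenever (a) occurs. Suppose $k_{N_i}=0$. If $N_i<n<N_{i+1}$ and $k_n>0$, then step $n-1$ had type (b) and $t_{n-1}=0$. Hence $w_n=w_{n-1}$ and $\theta_n=\theta_{n-1}$, so step $n$ also has type (b). If $k_{N_{i+1}}>0$, let $m$ be the last index of the block with $k_m=0$. Then (16) gives

$$k_{N_{i+1}}=\sum_{n=m}^{N_{i+1}-1}(1-l_n)\le\sum_{n=m}^{N_{i+1}-1}\Big(2-\frac{4\epsilon_n}{\bar\epsilon_i}\Big)<0.$$

This contradiction proves the claim.

*Step 3: $\{x_n\}$ is an orbit.* In case (a), $x_n=w_n$ and $\|x_{n+1}-Tx_n\|\le\theta_nl_nr(x_n)\le\epsilon_nr(x_n)$.

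In case (b), put $m=\min\{l_n,k_n+1\}$. Since $l_n\theta_n\|A\|\le1/2$, repeated use of Lemma 4.1(ii) shows that

$$s(T^jw_n)\le\theta_nr(T^jw_n)\le2\theta_nr(x_n),\qquad k_n+1-m\le j\le k_n.$$

So $T^{k_n+1-m}w_n$ is within $2m\theta_nr(x_n)$ of $Tx_n=T^{k_n+1}w_n$. If $l_n=m$, this point is $x_{n+1}$. If $l_n>m$, it is $w_n$, the displayed bound includes $j=0$, and

$$\|x_{n+1}-w_n\|\le(l_n-m)\theta_nr(w_n)\le2(l_n-m)\theta_nr(x_n).$$

In either case $\|x_{n+1}-Tx_n\|\le2l_n\theta_nr(x_n)\le\epsilon_nr(x_n)$.

*Step 4: convergence.* In both cases $t_n\ge\theta_n(l_n-1+k_{n+1}-k_n)$. Summing over one block gives

$$\sum t_n\ge\sum\big(\epsilon_n/2-2\theta_n\big)=\frac14\sum\epsilon_n.$$

Put $U_n=1+\sum_{j<n}t_j$. Then $U_n\ge1+S_{N_i}/4$ for $n\ge N_i$. Hence $U_n\to\infty$ and, by (17), $1/\theta_n\le\Lambda_1U_n$ for some constant $\Lambda_1$.

If some $w_n$ equals $p$, the orbit is eventually equal to $p$. Otherwise put $\rho_n=r(w_n)$. This sequence is nonincreasing, by Lemma 4.1(i) and the convexity of $r$. Moreover $\|w_{n+1}-p\|\le\|w_n-p\|-t_n\rho_n$. Therefore $\sum t_n\rho_n<\infty$, and $\rho_n\to0$.

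In case (a) we have $\rho_n>0$, and Lemma 4.1(i) gives

$$\|y_n-w_n\|\le\frac{s(w_n)^2}{\theta_n\rho_n}\le\Lambda_0\Lambda_1U_n(\rho_n-\rho_{n+1}).$$

In case (b), $y_n=w_n$. Since

$$\sum_nU_n(\rho_n-\rho_{n+1})=\rho_0+\sum_jt_j\rho_{j+1}<\infty,$$

we conclude that $\sum\|w_{n+1}-w_n\|<\infty$. The limit $w$ of $\{w_n\}$ lies in $\Gamma$, so (8) gives $\|x_n-w\|\le\|w_n-w\|\to0$. □

We turn to necessity. An error may increase the residual and so enlarge all later balls. The next lemma controls this feedback. To use it in Sect. 5 as well, we fix $\nu\in\{1,2\}$ and consider the following condition.

**(H$_\nu$)** For every $\delta>0$ there are arbitrarily small $\theta>0$ such that $\theta^\nu S_n\le\delta(1+\theta^2n)$ for all $n$.

For a countable set $\Theta\subset(0,1)$ with finite sum, define

$$G_n=\sum_{\theta\in\Theta}\theta^\nu\Big(1-\frac{\theta^2}2\Big)^n,\qquad h_n=\epsilon_n\Big(G_n+\sum_{i<n}G_{n-1-i}h_i\Big),\qquad E(\Theta)=\sum_nh_n. \tag{18}$$

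**Lemma 4.2** *Let $\epsilon_n\to0$, let (H$_\nu$) hold, and let $\Theta$ be finite. Then $E(\Theta)<\infty$. For every $\eta>0$ there are arbitrarily small $\theta>0$ with $E(\Theta\cup\{\theta\})\le E(\Theta)+\eta$.*

*Proof* For a nonnegative sequence $\phi$, let $y=W\phi$ solve $y_n=\phi_n+\epsilon_n\sum_{i<n}G_{n-1-i}y_i$. Choose $\omega_0>1$ with $\bar G=\sum G_n\omega_0^{n+1}<\infty$. We claim that there is $\Lambda$, independent of $\phi$, such that

$$\sum_{n<N}\omega^ny_n\le\Lambda\sum_{n<N}\omega^n\phi_n,\qquad N\ge1,\ 1\le\omega\le\omega_0. \tag{19}$$

Choose $n_0$ such that $\epsilon_n\bar G\le1/2$ for $n\ge n_0$. For $n<n_0$, the number $y_n$ is a fixed linear combination of $\phi_0,\dots,\phi_n$. The terms with $n_0\le n<N$ contribute at most $\sum_{n<N}\omega^n\phi_n+\frac12\sum_{n<N}\omega^ny_n$. This proves (19). Taking $\phi_n=\epsilon_nG_n$ gives $\sum\omega_0^nh_n<\infty$, so $E(\Theta)<\infty$.

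Let $\theta\notin\Theta$ be so small that $\omega:=(1-\theta^2/2)^{-1}\le\omega_0$. Let $h'$ be the sequence (18) for $\Theta\cup\{\theta\}$. Then $h'=h+W\phi$, where

$$\phi_n=\theta^\nu\epsilon_nD_n,\qquad \omega^nD_n=1+\sum_{i<n}\omega^{i+1}h_i'.$$

By (19), there is $\Lambda'\ge1$, independent of $\theta$, such that

$$\omega^nD_n\le\Lambda'\Big(1+\sum_{i<n}\theta^\nu\epsilon_i\,\omega^iD_i\Big).$$

The discrete Gronwall inequality gives $\omega^nD_n\le\Lambda'\exp(\Lambda'\theta^\nu S_n)$.

Now take $\delta\le1/(4\Lambda')$ and $\theta$ as in (H$_\nu$). Then $D_n\le2\Lambda'\tau^n$ with $\tau=e^{-\theta^2/4}$. Summation by parts yields

$$\sum_n\theta^\nu\epsilon_n\tau^n=(1-\tau)\sum_n\theta^\nu S_{n+1}\tau^n\le\delta\Big(1+\frac{\theta^2}{1-\tau}\Big)\le9\delta.$$

By (19) with $\omega=1$, we obtain $E(\Theta\cup\{\theta\})-E(\Theta)\le18\Lambda\Lambda'\delta$. Since $\delta$ can be arbitrarily small, the proof is complete. □

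The geometric part of the construction uses a curve of consecutive quarter circles, an idea due to Hundal [8]. Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$. Divide the quarter circle from $e_i$ to $e_{i+1}$ into $2^{i+3}$ equal arcs. List all endpoints in order, without repetition, as $\zeta_0=e_1,\zeta_1,\dots$. Let $K_j$ be the closed convex cone generated by $\{\zeta_k:k\ge j\}$, and let $P_j=P_{K_j}$. The cones decrease, and their intersection is $\{0\}$. Put $p_0=e_1$ and $p_j=\langle p_{j-1},\zeta_j\rangle\zeta_j$.

**Lemma 4.3** *For $j\ge1$, we have $P_jp_{j-1}=p_j$ and $3/4\le\|p_j\|\le1$.*

*Proof* Write $\zeta_j=\cos\varphi\,e_i+\sin\varphi\,e_{i+1}$ with $0<\varphi\le\pi/2$. Then $p_{j-1}-p_j$ is a positive multiple of $\sin\varphi\,e_i-\cos\varphi\,e_{i+1}$. This vector is orthogonal to $p_j$ and has nonpositive inner product with every $\zeta_k$, $k\ge j$. Hence $P_jp_{j-1}=p_j$. The norm of $p_j$ is a product of cosines of the arc lengths, so

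$$\|p_j\|\ge1-\frac12\sum_{i\ge1}2^{i+3}\Big(\frac\pi{2^{i+4}}\Big)^2=1-\frac{\pi^2}{64}>\frac34.\qquad\square$$

**Lemma 4.4** *Let $\epsilon_n\to0$ and let (H$_\nu$) hold. There are $\theta_j>0$ with $\sum_{j\ge1}\theta_j\le1/2$ and the following property. Put $T_\lambda=I-\lambda\sum_j\theta_j^2(I-P_j)$. If $\|x_0-e_1\|\le1/8$, $\lambda_n\in[1/2,1]$ and*

$$\Delta_n:=\|x_{n+1}-T_{\lambda_n}x_n\|\le\epsilon_n\sum_j\theta_j^\nu\,d(x_n,K_j)\qquad\text{for all }n, \tag{20}$$

*then $\sum\Delta_n\le1/8$ and $\|x_n\|\ge1/4$ for all $n$.*

*Proof* Starting from $E(\emptyset)=0$, use Lemma 4.2 to choose $\theta_1,m_1,\theta_2,m_2,\dots$ in this order, with $m_j$ positive integers and $\theta_1\le1/4$, so that

$$E(\{\theta_1,\dots,\theta_j\})<\tfrac1{16},\qquad (1-\theta_j^2/2)^{m_j}\le2^{-j-3},\qquad \theta_{j+1}\le\theta_j/2,\qquad 2m_j\theta_{j+1}^2\le2^{-j-3}.$$

Let $G_n$ and $h_n$ be given by (18) for $\Theta=\{\theta_j:j\ge1\}$. For each $n$ they are the limits of the corresponding quantities for the finite sets. Fatou's lemma gives $\sum h_n\le1/16$.

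Each $T_\lambda$ with $\lambda\in[1/2,1]$ is a convex combination of $I$ and the $P_i$. It is therefore nonexpansive and fixes $0$. We have $d(P_ix,K_j)\le d(x,K_j)$ for $i<j$, and $d(P_ix,K_j)=0$ for $i\ge j$. By convexity of the distance,

$$d(x_{n+1},K_j)\le(1-\theta_j^2/2)\,d(x_n,K_j)+\Delta_n.$$

Since $d(x_0,K_j)\le2$, (20) implies $\Delta_n\le\epsilon_n(2G_n+\sum_{i<n}G_{n-1-i}\Delta_i)$. By induction $\Delta_n\le2h_n$, so $\sum\Delta_n\le1/8$.

Define $y_0=e_1$ and $y_{n+1}=T_{\lambda_n}y_n$. Then $\|x_n-y_n\|\le1/4$, and $\|y_n\|$ is nonincreasing. If $y\in[p_{j-1},p_j]$, then $\|y\|\le1$, $P_iy=y$ for $i<j$, and $P_jy=p_j$. Thus $T_\lambda y$ lies within $2\theta_{j+1}^2$ of the point

$$p_j+(1-\lambda\theta_j^2)(y-p_j)\in[p_{j-1},p_j].$$

By nonexpansiveness, any composition of $m_j$ of the maps $T_{\lambda_n}$ sends $p_{j-1}$ to within

$$2m_j\theta_{j+1}^2+(1-\theta_j^2/2)^{m_j}\le2^{-j-2}$$

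of $p_j$. Consequently $\|y_{m_1+\dots+m_j}-p_j\|\le1/4$ for every $j$. Lemma 4.3 now gives $\|y_n\|\ge1/2$ for all $n$, and so $\|x_n\|\ge1/4$. □

**Theorem 4.2** *Let $\epsilon_n\to0$ and suppose that (4) fails. There is an SFP with $\mathcal H_1=\ell^2$, $\Gamma=\{0\}$ and $\|A\|\le1$ such that, for $\gamma=1$, every orbit with $\|x_0-e_1\|\le1/8$ converges weakly to $0$ and satisfies $\|x_n\|\ge1/4$ for all $n$. Such a problem exists for the unrelaxed version, for the relaxed version with distance functions, and for the relaxed version with $c$ and $q$ both taking negative values.*

*Proof* Given $\delta>0$, there are arbitrarily large $N$ with $S_M\le\delta M/\sqrt N$ for all $M\ge N$. For $\theta=N^{-1/2}$, this gives $\theta S_n\le\delta$ when $n\le N$, and $\theta S_n\le\delta\theta^2n$ when $n\ge N$. So (H$_1$) holds.

Take $\{\theta_j\}$ from Lemma 4.4. Let $\mathcal H_2$ be the Hilbert sum of countably many copies of $\ell^2$, and put

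$$C=\ell^2,\qquad Ax=(\theta_jx)_{j\ge1},\qquad Q=\{(y_j)\in\mathcal H_2:y_j\in K_j\text{ for all }j\}. \tag{21}$$

Then $\|A\|\le1/2$ and $\Gamma=\{0\}$. Since the $K_j$ are cones,

$$A^*(I-P_Q)Ax=\sum_j\theta_j^2(x-P_jx),\qquad r(x)=\Big(\sum_j\theta_j^2d(x,K_j)^2\Big)^{1/2}\le\sum_j\theta_jd(x,K_j).$$

Every unrelaxed orbit therefore satisfies (20) with $\lambda_n=1$ and $\nu=1$. The conclusion follows from Lemmas 4.4 and 2.2(i).

For $c=d(\cdot,C)$ and $q=d(\cdot,Q)$ we have $C_n=\ell^2$ and $P_{Q_n}Ax_n=P_QAx_n$, so the orbits are the same.

For the last version, keep the function $r$ above, but take $\mathcal H_2=\ell^2\times\mathbb R$, $Ax=(x,0)$, $c=-1$ and $q(x,t)=r(x)-t$. The function $r$ is convex, $\frac12$-Lipschitz and differentiable away from $0$. If $x_n\ne0$, then $z_n=T_{\lambda_n}x_n$ with $\lambda_n=(1+\|\nabla r(x_n)\|^2)^{-1}\in[4/5,1]$. If $x_n=0$, take $\lambda_n=1$. Since $r_n\le r(x_n)$, (20) holds again. □

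Theorems 4.1 and 4.2 give the equivalence announced in Sect. 1. Theorems 3.1 and 4.2 show that, for nonincreasing tolerances tending to zero, rule (5) succeeds on all regular problems whenever any selection does.

*Remark 4.1* Without regularity, no tolerances suffice for the relaxed version. Take $A=I$ on $\ell^2$, $q=-1$ and

$$c(x)=\sup_{j\ge1}\mu_jd(x,K_j),\qquad \mu_1=1,\quad \mu_{j+1}=\tfrac12\mu_j\|p_{j-1}-p_j\|.$$

Then $r_n=0$, so (3) forces $x_{n+1}=P_{C_n}x_n$. At $p_{j-1}$, the $j$th term of the supremum equals $2\mu_{j+1}$, and every other term is at most $\mu_{j+1}$. All terms are 1-Lipschitz, so $c=\mu_jd(\cdot,K_j)$ near $p_{j-1}$. The only orbit from $e_1$ is therefore $x_n=p_n$, which converges to $0$ weakly but not in norm.

## 5 A variable-step inexact relaxed projection algorithm

We now consider the relaxed variable-step method of [4], without assuming regularity. Put $F_n(x)=A^*(I-P_{Q_n})Ax$.

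**Algorithm 5.1** *Choose $x_0\in\mathcal H_1$, $\gamma>0$ and $l,\mu\in(0,1)$. Let $\beta_n$ be the largest of $\gamma,\gamma l,\gamma l^2,\dots$ for which $y_n=P_{C_n}(x_n-\beta_nF_n(x_n))$ satisfies*

$$\beta_n\|F_n(x_n)-F_n(y_n)\|\le\mu s_n,\qquad s_n=\|x_n-y_n\|.$$

*Put $z_n=P_{C_n}(x_n-\beta_nF_n(y_n))$, and choose any $x_{n+1}$ with*

$$\|x_{n+1}-z_n\|\le\epsilon_ns_n. \tag{22}$$

Algorithm 4.1 of [6] is one such choice, with $\epsilon_n=\mu\alpha_n$; see [6, Eq. (25)]. The error is now measured against the step rather than the residual, and this changes the threshold.

**Theorem 5.1** (i) *Suppose that $\epsilon_n\ge\epsilon>0$ for all $n$. For every SFP and all $x_0,u\in\mathcal H_1$, the choice*

$$x_{n+1}=P_{B(z_n,t_n)}u,\qquad t_n=\frac{\epsilon s_n}{1+s_0+\dots+s_n},$$

*satisfies (22) and converges in norm to a point of $\Gamma$.*

(ii) *Suppose that $\epsilon_n\to0$. There is an SFP with $\mathcal H_1=\ell^2$ such that, for $\gamma=1$ and $\mu=1/2$, every sequence generated by Algorithm 5.1 with $\|x_0-e_1\|\le1/8$ converges weakly but not in norm.*

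*Proof* We first verify (8) by the usual extragradient estimate. Since $F_n$ is $L$-Lipschitz, $\beta_n\ge\min\{\gamma,\mu l/L\}$. For $p\in\Gamma$, (6) gives

$$\begin{aligned}\|z_n-p\|^2\le{}&\|x_n-p\|^2-2\beta_n\langle F_n(y_n),y_n-p\rangle-s_n^2-\|z_n-y_n\|^2\\&+2\langle x_n-\beta_nF_n(y_n)-y_n,z_n-y_n\rangle.\end{aligned}$$

By (6) and the stepsize rule, the last term is at most $2\mu s_n\|z_n-y_n\|$. Also $\langle F_n(y_n),y_n-p\rangle\ge d(Ay_n,Q_n)^2$. Hence

$$\|z_n-p\|^2\le\|x_n-p\|^2-(1-\mu^2)s_n^2-2\beta_nd(Ay_n,Q_n)^2. \tag{23}$$

This implies (8), because $\|z_n-x_n\|\le(1+\mu)s_n$ and $R_n\le(1+\|A\|)s_n+d(Ay_n,Q_n)$.

(i) Since $t_n\le\epsilon s_n$, (22) holds. By Lemma 2.2(ii) and (23), $\{x_n\}$ and $\{s_n\}$ are bounded. If $\sum s_n=\infty$, then $t_n\to0$, and $\sum t_n=\infty$ by the Abel–Dini theorem. Lemma 2.2(ii) then applies. If $\sum s_n<\infty$, then $\{x_n\}$ is a Cauchy sequence, because $\|x_{n+1}-x_n\|\le(1+\mu+\epsilon)s_n$. Its limit lies in $\Gamma$ by Lemma 2.2(i).

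(ii) For each $\delta>0$ there is $n_0$ with $S_n\le S_{n_0}+\delta n$ for all $n$, so (H$_2$) holds. Take $\{\theta_j\}$ from Lemma 4.4 with $\nu=2$, and consider problem (21) with $c$ and $q$ the distance functions. As $L\le1/4$, we have $\beta_n=1$.

Put $v_n=(I-P_Q)Ax_n$. If $x_n\ne0$, then $v_n\ne0$ and

$$F_n(x)=\Big(1+\frac{\langle A^*v_n,x-x_n\rangle}{\|v_n\|^2}\Big)_+A^*v_n.$$

Therefore $y_n=x_n-A^*v_n$ and $z_n=T_{\lambda_n}x_n$, where $\lambda_n=1-\|A^*v_n\|^2/\|v_n\|^2\in[3/4,1]$. If $x_n=0$, take $\lambda_n=1$. Since $s_n=\|A^*v_n\|\le\sum_j\theta_j^2d(x_n,K_j)$, (22) implies (20). Lemmas 4.4 and 2.2(i) complete the proof. □

## 6 Concluding remarks

We have determined how much inexactness is needed to obtain norm convergence within the error criteria considered in [5,6]. For the unrelaxed fixed-step algorithm with vanishing tolerances, the exact requirement is (4). The choice $\epsilon_n=(n+1)^{-1/2}$ in (5) gives norm convergence for all regular problems, and it keeps the linear and Hölder rates of Theorem 3.2. For the variable-step relaxed algorithm, no vanishing tolerances suffice for all problems. In particular, the weak convergence in [6] cannot be improved in general by any other selection with square summable tolerances.

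The orbit in Theorem 4.1 uses a known solution and the whole tolerance sequence, so that theorem is an existence result, whereas Theorems 3.1 and 5.1(i) give explicit algorithms. We have not determined whether (4) is sufficient for the regular relaxed version when the tolerances are not monotone.
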